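\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The sensitivity of in-place permuting using involutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two rounds of simultaneous swaps suffice to apply any permutation to an array of $N$ elements.
Suppose that the swaps are determined by the permutation alone, and call the list of cells that an
element occupies, round by round, its route.
We ask how many routes must change when the destinations of two elements are exchanged,
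on average over the permutation and the pair.

With two rounds the answer is $\Theta(N)$, and we show that a third round reduces it to $O(\log N)$.
Our main result is that $\Omega(\log N)$ routes must change however many rounds are used.
This lower bound holds for every permutation network of $2\times2$ switches on $N$ wires, whatever its size.
With $s$ spare cells and three or more rounds the answer is $\Theta(\log(2+N/(s+1)))$.
\end{abstract}

\noindent
\textbf{keywords: }{Permutation, involution, permutation network, average sensitivity, history independence.}

\section{Introduction}

A permutation is a product of two involutions, so an array can be rearranged in-place by two rounds of disjoint swaps.
Yang, Ellis, Mamakani and Ruskey \cite{YEMR} compute such rounds for the perfect shuffle, and suggest
the resulting networks as a way of permuting data in hardware.
They also show that a cycle of length $n>2$ has only $n$ such factorizations.
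This rigidity has a price, illustrated in Figure \ref{fig:example}:
a small change in the permutation can force us to rebuild nearly the whole network.
In this paper we determine how much of that price can be avoided by using more rounds or more space.

\begin{figure}[h]
\begin{center}
\begin{tabular}{lll}
permutation & first round & second round \\ \hline
(1 2 3 4 5 6 7 8 9) & (2 9)(3 8)(4 7)(5 6) & (1 2)(3 9)(4 8)(5 7) \\
(1 2 3 4 5 6 7)(8 9) & (2 7)(3 6)(4 5) & (1 2)(3 7)(4 6)(8 9)
\end{tabular}
\end{center}
\caption{Exchanging the destinations of 7 and 9 changes eight of the nine routes.}
\label{fig:example}
\end{figure}

The array consists of the cells $[N]=\{1,\ldots,N\}$, where $N\ge2$.
Element $a$ starts in cell $a$ and must finish in cell $\pi(a)$.
There may also be $s$ \emph{spare} cells, which hold blanks whose movements are ignored; the in-place case is $s=0$.
An $r$-round \emph{scheme} assigns to every $\pi\in S_N$ involutions $\sigma_1,\ldots,\sigma_r$ of the $N+s$ cells
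such that $\sigma_r\cdots\sigma_1$ agrees with $\pi$ on $[N]$.
Products are read from right to left, and the identity counts as an involution.
No limit is placed on the work needed to compute the $\sigma_i$.

The \emph{route} of an element is the sequence of cells that it occupies after $0,1,\ldots,r$ rounds.
If $\tau$ is a transposition, then replacing $\pi$ by $\pi\tau$ exchanges two destinations.
The \emph{sensitivity} of a scheme is the number of elements whose routes for $\pi$ and $\pi\tau$ differ,
averaged over all $\pi$ and $\tau$.
Let $L(N,r,s)$ be the least sensitivity of any scheme. We prove that
\begin{equation}\label{eq:main}
L(N,2,0)=\Theta(N),\qquad
L(N,r,s)=\Theta\left(\log\left(2+\frac{N}{s+1}\right)\right)\quad\text{for all } r\ge3,\ s\ge0 .
\end{equation}
The implied constants are absolute, so $r$ may be any function of $N$.
Thus three rounds are as good, up to a constant factor, as any number of rounds,
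and bounded sensitivity requires $\Omega(N)$ spare cells.

Counting the connections that must be moved in a switching network is a classical problem \cite{Benes,Paull}.
There the new state may depend on the old one.
Our schemes are instead \emph{history independent} \cite{NT}, so that anyone who knows $\pi$ can recover all the swaps,
and our measure is a form of the average sensitivity of Varma and Yoshida \cite{VY}.
The closest earlier results concern the history-independent assignment of a set of items to slots.
Berger et al.\ \cite{BKPTW} give a polylogarithmic upper bound and a super-constant lower bound
on the number of reassignments when one item is replaced,
and Kuszmaul \cite{Kuszmaul} gives a nearly logarithmic lower bound.
In that problem there are more possible items than slots.
In ours the set of items never changes, and the obstacle is the passage from one arrangement to another in small steps.
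We are not aware of an earlier super-constant bound on rerouting that holds for networks of arbitrary size.

We treat two rounds in Section 2 and construct the three-round scheme in Section 3.
The lower bound is in Section 4, which can be read independently.
It is proved for all networks with switches of a given size, and so applies to
comparator networks and to the networks of Bene\v{s}, Waksman and Clos \cite{Benes,Waksman,Clos}.
Apart from textbook facts, its only external ingredient is a lemma of Filmus \cite{Filmus}
about nearly linear Boolean functions on the symmetric group.

\section{Two rounds of swaps}

Write each cycle of a permutation $\alpha$ as $(x_0\ x_1\ \cdots\ x_{\ell-1})$,
where $x_0$ is its least cell and indices are taken modulo $\ell$.
Swapping every $x_i$ with $x_{-i}$, and then every $x_i$ with $x_{1-i}$, performs $\alpha$.
We call these the \emph{standard involutions} of $\alpha$; they are among the factorizations listed in \cite{YEMR}.
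In the opposite order they perform $\alpha^{-1}$, and they move no fixed point of $\alpha$.
The standard involutions of two permutations agree on every cycle that the permutations have in common.

No other choice of two involutions avoids the behaviour seen in Figure \ref{fig:example}.

\begin{theorem}\label{thm:two}
Every two-round scheme without spare cells has sensitivity $\Theta(N)$.
\end{theorem}

\begin{proof}
The sensitivity is at most $N$. For the lower bound we may assume $N\ge30$.
If $\pi=\sigma_2\sigma_1$, then $\sigma_1\pi\sigma_1=\pi^{-1}$.
So $\sigma_1$ carries each cycle of $\pi$ onto a cycle of the same length, reversing its direction.
A cycle $(x_0\ \cdots\ x_{\ell-1})$ with $\ell>N/2$ is therefore carried onto itself,
and $\sigma_1(x_i)=x_{m-i}$ for some $m$.

A random $\pi$ has a cycle of length $\ell\ge0.9N$ with probability $\sum_{0.9N\le\ell\le N}1/\ell\ge1/10$.
Fix such a $\pi$.
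The residue $m-2i$ takes each value at most twice.
Hence at most $2(\ell/5+1)\le\ell/2$ of the cells $x_i$ are within distance $\ell/10$ of $\sigma_1(x_i)$ along the cycle.

Take any other $x_i$, and let $\tau=(x_{i-u}\ x_{i+v})$ with $1\le u,v\le\ell/10$.
In $\pi\tau$ the cycle splits into $(x_{i-u+1}\ \cdots\ x_{i+v})$, which contains $x_i$,
and a cycle of length at least $0.8\ell>N/2$, which contains $\sigma_1(x_i)$.
The first involution for $\pi\tau$ preserves the longer cycle, so element $x_i$ is rerouted.
Thus each of at least $\ell/2$ elements is rerouted by at least $\lfloor\ell/10\rfloor^2$ of the $\binom N2$ transpositions.
\end{proof}

\section{Computing involutions that change little}

Put $\Lambda=\log(2+N/(s+1))$, and let $d(\alpha,\beta)$ be the number of cells at which $\alpha$ and $\beta$ differ.
The schemes in this section are \emph{randomised}: some random choices are made once, and are then used for every $\pi$.
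A prime on a symbol denotes the corresponding object for a second permutation $\pi'$.
Considering the first round in which two routes diverge shows that at most $\sum_i d(\sigma_i,\sigma_i')$ elements are rerouted.
We first bound this sum for a scheme with twelve rounds, and then reduce twelve to three.

For a set $U$ of cells, let $\pi_U$ be the \emph{first return map}.
It sends $x\in U$ to the first of $\pi(x),\pi^2(x),\ldots$ that lies in $U$, and it fixes the cells outside $U$.

\begin{lemma}\label{lem:cut}
Let $V\subseteq U\subseteq[N]$ be chosen uniformly among the pairs of given sizes, where $|U|\le3(|V|+1)$.
Let $\alpha$ be either $\pi_U\pi_V^{-1}$ or $\pi_V^{-1}\pi_U$.
For any $\pi$ and $\pi'=\pi\tau$, the standard involutions of $\alpha$ and $\alpha'$ differ in $O(1)$ cells in expectation.
\end{lemma}

\begin{proof}
The cells of $V$ cut the cycles of $\pi$ into half-open arcs; a cycle that misses $V$ is left whole.
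The cycles of $\alpha$ on $U$ are the intersections of these pieces with $U$, in their natural order.
So the cycle through $z\in U$ is determined by walking from $z$ along $\pi$, in both directions,
until a further cell of $V$ is met or the walk closes up.

Let $\tau=(u\ v)$. Then $\pi$ and $\pi'$ differ only in the arrows leaving $u$ and $v$.
Unless the walk uses one of these arrows, $z$ lies on a common cycle of $\alpha$ and $\alpha'$.
If it uses the arrow leaving $u$, then either $z=u$, or $z$ is reached from $u$, in one of the two directions,
with no cell of $V$ strictly between.
In each direction this allows only the first cell of $V$ and the cells of $U\setminus V$ before it.
In any fixed linear order of $[N]$, the expected number of cells of $U\setminus V$ that precede all of $V$ is
$|U\setminus V|/(|V|+1)\le3$.
The same applies to $v$.
\end{proof}

The next construction uses random sets of geometrically decreasing sizes, as in a skip list \cite{Pugh}.
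The separation of odd and even levels is a familiar device from the study of groups of measure-preserving
transformations; compare \cite{Fathi}.

\begin{lemma}\label{lem:twelve}
There is a randomised twelve-round scheme in which no round moves a fixed point of $\pi$, and in which,
for all $\pi$ and $\pi'$,
\[
\E\sum_{i=1}^{12} d(\sigma_i,\sigma_i')=O(\Lambda)\,d(\pi,\pi').
\]
\end{lemma}

\begin{proof}
Let $J\ge1$ be least such that $\lfloor N/2^J\rfloor\le s$, so that $J=O(\Lambda)$.
Choose disjoint sets $V_1,\ldots,V_J\subseteq[N]$ with $|V_j|=\lfloor N/2^j\rfloor$ uniformly at random,
and write $\pi_j$ for $\pi_{V_j}$.
Let $\theta_0=\pi\pi_1^{-1}$.
For $1\le j<J$, let $\omega_j$ be the first return map of $V_j\cup V_{j+1}$, and let
\[
\theta_j=\begin{cases}
\pi_j\pi_{j+1}^{-1}=(\omega_j\pi_j^{-1})^{-1}(\omega_j\pi_{j+1}^{-1}) & \text{if $j$ is odd,}\\[2pt]
\pi_{j+1}^{-1}\pi_j=(\pi_{j+1}^{-1}\omega_j)(\pi_j^{-1}\omega_j)^{-1} & \text{if $j$ is even.}
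\end{cases}
\]
Then $\pi_j=\theta_j\pi_{j+1}$ for odd $j$ and $\pi_j=\pi_{j+1}\theta_j$ for even $j$. Hence
\[
\pi=\theta_0\,(\theta_1\theta_3\cdots)\,\pi_J\,(\cdots\theta_4\theta_2).
\]

Perform $\theta_0$ by its standard involutions.
For $j\ge1$, perform $\theta_j$ by the standard involutions of its two bracketed factors.
These four involutions move only cells of $V_j\cup V_{j+1}$,
so all odd $j$ can share four rounds, and all even $j$ can share another four.
To perform $\pi_J$, give each $x\in V_J$ its own spare cell $x^*$, independently of $\pi$.
For every $x$ moved by $\pi_J$, swap $x$ with $x^*$ in one round, and $x^*$ with $\pi_J(x)$ in the next.
This makes $2+4+4+2=12$ rounds, none of which moves a fixed point of $\pi$.

Let $\pi'=\pi\tau$.
Lemma \ref{lem:cut} applies to $\theta_0$ and to each bracketed factor.
Also $\pi_J$ changes at no more than two cells, since each arrow of $\pi$ lies on at most one walk
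from a cell of $V_J$ to the next.
So the expected total change is $O(J)$.
The general case follows from the triangle inequality, because $\pi^{-1}\pi'$ is a product of at most $d(\pi,\pi')$ transpositions.
\end{proof}

\subsection{Modification for three rounds}

We apply the twelve-round scheme to a sparse set of markers, and lay its twelve involutions side by side
on the cells that follow the markers.
Together they form one involution, which cuts $\pi$ into short cycles.
This use of a tower is modelled on Ryzhikov's factorization of measure-preserving
transformations into three involutions \cite{Ryzhikov}.

Let $k=12$, and give every cell of $[N]$ an independent fair bit.
Call $x$ an \emph{anchor} if its bit is 1 and the bits of $\pi(x),\ldots,\pi^{k-1}(x)$ are all 0.
The next anchor after an anchor $x$, which may be $x$ itself, is then at some distance $\ell\ge k$.
The cells $\pi^{ik}(x)$ with $0\le i<\lfloor\ell/k\rfloor$ are called \emph{markers}, and $B$ is the set of all of them.
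The distance from a marker to the next lies between $k$ and $2k-1$.

Let $Y$ be a set of $\lfloor s/k\rfloor$ spare cells.
Name $k|Y|$ of the spare cells $(y,i)$, for $y\in Y$ and $0\le i<k$, where $(y,0)=y$.
The remaining spare cells are never moved. The scheme is as follows.

\begin{tabbing}
xxx \= xxx \= xxx \kill
\textsc{ThreeRounds}$(\pi)$ \\
\> $\sigma_1,\ldots,\sigma_k :=$ the rounds of Lemma \ref{lem:twelve} for $\pi_B$, with spare cells $Y$ \\
\> $\psi :=$ the restriction of $\sigma_k\cdots\sigma_1$ to $Y$ \\
\> extend $\pi$ by $(y,i)\mapsto(y,i+1)$ for $i<k-1$, and $(y,k-1)\mapsto(\psi(y),0)$ \\
\> $\sigma :=$ the product of all $(\pi^i(x)\ \ \pi^i(y))$ with $0\le i<k$ and $(x\ y)$ a swap of $\sigma_{k-i}$ \\
\> perform $\sigma$, and then the two standard involutions of $\alpha:=\pi\sigma$
\end{tabbing}

\noindent
The random sets of Lemma \ref{lem:twelve} are chosen independently of the bits.

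\begin{theorem}\label{thm:three}
\textsc{ThreeRounds} is a randomised three-round scheme.
For every $\pi$ and $\tau$, its involutions for $\pi$ and $\pi\tau$ differ in $O(\Lambda)$ cells in expectation.
Consequently $L(N,r,s)=O(\Lambda)$ for all $r\ge3$.
\end{theorem}

\begin{proof}
Regard the cells of $Y$ as markers too.
Each $\sigma_i$ moves only markers, and $\sigma_k\cdots\sigma_1$ is the first return map of the extended $\pi$ to $B\cup Y$.
The sets $\pi^i(B\cup Y)$ for $0\le i<k$ are disjoint.
So $\sigma$ is an involution, and the three rounds perform $\alpha\sigma=\pi$.

We next find the cycles of $\alpha$.
If $x$ is a marker, then by induction
\[
\alpha^i(x)=\pi^i(\sigma_{k-i+1}\cdots\sigma_k(x))\qquad(1\le i\le k).
\]
Thus $\alpha^k(x)=\pi^k(y)$, where $y=\sigma_1\cdots\sigma_k(x)$ is the marker that precedes $x$.
From there $\alpha$ follows $\pi$ until it reaches $x$.
So the cycle of $\alpha$ through $x$ contains no other marker, and its length is the distance from $y$ to $x$, which is less than $2k$.
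These distances add up to the total length of the cycles of $\pi$ that contain markers, so the short cycles cover all of those.
The cycles of $\pi$ without markers are also cycles of $\alpha$.

Now let $\pi'=\pi\tau$ with $\tau=(u\ v)$.
The \emph{span} of $z\in[N]$ is the walk along $\pi$ that starts at the last anchor at or before $z$,
and ends $k$ steps beyond the first anchor after $z$.
If the cycle of $z$ has no anchor, the span is the whole cycle.
Let $Z$ be the set of cells whose spans contain $u$ or $v$.

Suppose that the span of $z$ contains $u$, at $j$ steps before or after $z$, where $j$ is less than the length of the cycle.
Then a specified run of $j-k-1$ consecutive cells contains no anchor.
Disjoint blocks of $k$ consecutive cells begin with an anchor independently, each with probability $2^{-k}$.
So this event has probability at most $(1-2^{-k})^{\lfloor(j-k-1)/k\rfloor}$.
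Summing over $j$, and treating $v$ in the same way, gives $\E|Z|=O(1)$.

If $z\notin Z$, then its span is also a walk of $\pi'$, and the anchors that delimit it are unchanged.
Hence $z\in B$ if and only if $z\in B'$, $\pi_B(z)=\pi'_{B'}(z)$, and $\pi^i(z)=(\pi')^i(z)$ for $0\le i\le k$.
If the cycle of such a $z$ has no anchor, then it is also a cycle of $\pi'$ with no anchor.

Let $D=\sum_i d(\sigma_i,\sigma_i')$.
We have $d(\pi_B,\pi'_{B'})\le|Z|$ and $|Y|+1\ge(s+1)/k$.
Applying Lemma \ref{lem:twelve} with the bits fixed, and then averaging, gives $\E D=O(\Lambda)$.
A swap $(x\ y)$ common to $\sigma_{k-i}$ and $\sigma'_{k-i}$, with $x,y\notin Z$, contributes the same swap to $\sigma$ and $\sigma'$.
So $d(\sigma,\sigma')=O(D+|Z|)$.
The extended $\pi$ and $\pi'$ differ in at most $2+D$ cells, and so $d(\alpha,\alpha')\le2+D+d(\sigma,\sigma')$.

A cell outside $Z$ lies either on a common cycle of $\alpha$ and $\alpha'$,
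or on a cycle of $\alpha$ of length less than $2k$ that contains a cell where $\alpha$ and $\alpha'$ differ.
So each standard involution changes in at most $|Z|+2k\,d(\alpha,\alpha')$ cells.
All of these quantities have expectation $O(\Lambda)$.

Finally, average over $\pi$ and $\tau$ and fix the best outcome of the random choices.
This gives a deterministic scheme of sensitivity $O(\Lambda)$, to which empty rounds can be added.
\end{proof}

\section{A lower bound, valid for any number of rounds}

A \emph{network of switch size $w$}, where $w\ge2$, is a sequence $W_1,\ldots,W_T$ of sets, each of at most $w$ of the $N+s$ cells.
Any $N$ distinct cells are designated as outputs $1,\ldots,N$.
A scheme on the network chooses, for every $\pi\in S_N$, a permutation of the contents of $W_t$ to be applied at step $t$,
so that element $a$ travels from cell $a$ to output $\pi(a)$.
Routes and sensitivity are defined as before.

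\begin{theorem}\label{thm:lower}
Every scheme on a network of switch size $w$ with $s$ spare cells has sensitivity
$\Omega(\log(2+N/(s+w)))$. The implied constant is absolute.
\end{theorem}

The idea can be seen in a special case.
Suppose that the route of each element depended only on its source $a$ and destination $b$.
At any moment, the pairs $(a,b)$ whose routes use a given cell would have to lie in one row or one column of an $N\times N$ table,
or else some permutation would put two elements in that cell.
Lines that cover the table include all the rows or all the columns.
At the start the cells stand for rows, at the end they stand for columns, and a step affects only $w$ cells.
So at some moment about $2N-w$ cells are needed, much as in Clos's count for nonblocking networks \cite{Clos}.

In general a route may depend on all of $\pi$.
We will freeze all but $n$ of the destinations and measure how far the routes are from being linear functions of the rest.
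A robust form of the argument above shows that this distance is $\Omega(n)$ when $n$ is large enough.
Each such power of two $n$ then contributes a constant to the sensitivity.

For $g\in S_n$, let $x_{ab}(g)$ be 1 if $g(a)=b$, and 0 otherwise.
A function on $S_n$ is \emph{linear} if it has the form $e+\sum_{a,b}M(a,b)x_{ab}$ for a constant $e$;
we call $M$ a \emph{matrix} for the function.
Probabilities and inner products refer to the uniform distribution.
Let $\eps(f)$ be the least value of $\E(f-h)^2$ over all linear $h$.

Fix a scheme of sensitivity $L$.
For each possible route $Q$, let $F_Q(\pi)$ be 1 if some element follows $Q$ when $\pi$ is performed, and 0 otherwise.
Given $\pi$ and $A\subseteq[N]$, define $f_Q(g)=F_Q(\pi g)$ for $g\in\Sym(A)$, and let
\[
\eps(\pi,A)=\sum_Q\eps(f_Q).
\]
Let $\eps_n$ be the average of $\eps(\pi,A)$ over all $\pi$ and all $A$ of size $n$.

\subsection{Freezing destinations}

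Our first lemma is an analogue, for the symmetric group, of the random restriction calculation on the Boolean cube \cite{LMN}.

\begin{lemma}\label{lem:scales}
Summing over the powers of two with $2\le n\le N$, we have $\sum_n\eps_n/n\le4L$.
\end{lemma}

\begin{proof}
We use two standard facts about the irreducible representation of $S_N$ indexed by a partition $\lambda$; see \cite{Diaconis}.
Put $m=m(\lambda)=N-\lambda_1$.
By Young's rule, the representation occurs in the action of $S_N$ on ordered $m$-tuples of distinct points.
By Frobenius's formula, the average of all transpositions acts on it as the scalar
\[
t_\lambda=\frac{1}{N(N-1)}\sum_i\lambda_i(\lambda_i-2i+1)\le\frac{\lambda_1-1}{N-1}\le1-\frac mN .
\]

Let $S_N$ act on functions by right translation.
Let $F_Q^\lambda$ be the $\lambda$-isotypic component of $F_Q$, and put $v_\lambda=\sum_Q\|F_Q^\lambda\|^2$.
The number of rerouted elements is $\sum_Q F_Q(\pi)(F_Q(\pi)-F_Q(\pi\tau))$, and so
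\begin{equation}\label{eq:L}
L=\sum_\lambda(1-t_\lambda)v_\lambda\ge\sum_\lambda\frac{m(\lambda)}{N}\,v_\lambda .
\end{equation}

The linear functions on $\Sym(A)$ are spanned by the matrix coefficients of its action on $A$,
whose constituents are the trivial and the standard representation.
Let $P_A$ be the sum of the central idempotents of all the other irreducible representations of $\Sym(A)$.
It acts as an orthogonal projection, and on each coset $\pi\Sym(A)$ it removes the linear part of a function.
Hence $\eps_n=\sum_Q\langle F_Q,PF_Q\rangle$, where $P$ is the average of $P_A$ over $|A|=n$.
Now $P$ is central in the group algebra of $S_N$, so it acts on the representation $\lambda$ as a scalar $\beta_\lambda(n)\in[0,1]$.
Thus $\eps_n=\sum_\lambda\beta_\lambda(n)v_\lambda$.

To bound this scalar, take a unit vector $\xi$ of type $\lambda$ in the representation on $m$-tuples.
If a tuple has at most one entry in $A$, then its $\Sym(A)$-orbit is a single point or a copy of $A$, so $P_A$ kills it.
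Therefore $\langle\xi,P_A\xi\rangle=\|P_A\xi\|^2$ is at most the sum of the squares of the coordinates of $\xi$
on tuples with two or more entries in $A$.
A given tuple has this property with probability at most $\binom m2(n/N)^2$.
Averaging over $A$ gives $\beta_\lambda(n)\le\min\{1,(mn/N)^2\}$.
Summing two geometric series,
\[
\sum_n\frac{\beta_\lambda(n)}{n}\le\sum_{n:\,mn\le N}\frac{m^2n}{N^2}+\sum_{n:\,mn>N}\frac1n\le\frac{4m}{N}.
\]
The lemma now follows from (\ref{eq:L}).
\end{proof}

\subsection{Sparse matrices for routes}

We need two published results.
The first is Hoeffding's formula \cite{Hoeffding}.
If $h$ is linear with matrix $M$, then
\begin{equation}\label{eq:var}
\Var h=\frac1{n-1}\sum_{a,b}M^\circ(a,b)^2=\frac1{n-1}\min_{u,v}\sum_{a,b}(M(a,b)-u_a-v_b)^2,
\end{equation}
where $M^\circ$ is the matrix of the form $M(a,b)-u_a-v_b$ whose rows and columns sum to zero.
The second is a step in Filmus's extension of the Friedgut--Kalai--Naor theorem \cite{FKN} to $S_n$.

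\begin{lemma}[{\cite[Lemma 2.3]{Filmus}}]\label{lem:filmus}
Let $\ell$ be a linear function on $S_n$ with $\E\min\{\ell^2,(\ell-1)^2\}=\eta\le1$.
Then there is a function $h=e+\sum M(a,b)x_{ab}$, with $e$ an integer and all $M(a,b)\in\{0,\pm1\}$,
such that $\E(\ell-h)^2=O(\eta)$. The implied constant is absolute.
\end{lemma}

\begin{lemma}\label{lem:round}
There is an absolute constant $K\ge4$ with the following property.
For $n\ge4$ and $f:S_n\to\{0,1\}$, there is a linear function $h$ with $\Pr[f\ne h]\le K\eps(f)$
that has a matrix with at most $Kn\,\E f$ nonzero entries.

If $f\le x_{ab}$, then we may take $h=x_{ab}$, with a single entry 1 in its matrix, when $\E f>1/(2n)$,
and $h=0$, with the zero matrix, otherwise.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:filmus} to the linear function nearest to $f$.
We obtain an integer-valued $h$, with an integer matrix $M_0$, such that
$\Pr[f\ne h]\le\E(f-h)^2=O(\eps(f))$.
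Since $\eps(f)\le\E f^2=\E f$, we also have $\Var h\le\E h^2=O(\E f)$.
For any $a'$ and $b'$,
\[
M(a,b)=M_0(a,b)-M_0(a,b')-M_0(a',b)+M_0(a',b')
\]
is another integer matrix for $h$.
The right side is unchanged when $M_0$ is replaced by $M_0^\circ$.
Make that replacement, square, sum over $a,b$, and average over $a',b'$.
The cross terms vanish, and by (\ref{eq:var}) the result is $4(n-1)\Var h$.
So for some $a',b'$ the matrix $M$ has $O(n\,\E f)$ nonzero entries.

Now let $f\le x_{ab}$, and put $\mu=n\,\E f$ and $\rho=f-\mu x_{ab}$.
Then $\|\rho\|^2=\mu(1-\mu)/n$.
For any linear $\ell$, applying (\ref{eq:var}) with row $a$ and column $b$ deleted gives
$\Var(\ell\mid x_{ab}=1)\le\frac{n-1}{n-2}\Var\ell\le2\|\ell\|^2$. Thus
\[
|\langle\rho,\ell\rangle|=\frac1n\,|\Cov(f,\ell\mid x_{ab}=1)|\le\sqrt{2/n}\;\|\rho\|\,\|\ell\| .
\]
It follows that $\eps(f)=\eps(\rho)\ge(1-2/n)\|\rho\|^2\ge\min\{\mu,1-\mu\}/(4n)$.
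The stated choice of $h$ has $\Pr[f\ne h]=\min\{\mu,1-\mu\}/n\le4\eps(f)$,
and its matrix has at most $2n\,\E f$ nonzero entries.
\end{proof}

A \emph{rectangle} $(a,a';b,b')$ is an ordered pair of distinct rows together with an ordered pair of distinct columns.
Call it \emph{plain} for $M$ if
\begin{equation}\label{eq:add}
M(a,b)+M(a',b')=M(a,b')+M(a',b)
\end{equation}
and each side of this equation has at most one nonzero term.
In a plain rectangle, every nonzero entry is equal to exactly one of its two neighbours.

\begin{lemma}\label{lem:plain}
Let $n\ge8$ be even.
Let $h$ be linear, with a matrix $M$ that has at most $Kn$ nonzero entries, and let $\delta=\Pr[h\ne1]$.
Then the fraction of rectangles that are not plain for $M$ is at most $36K\delta/n+4K^2/n^2$.
\end{lemma}

\begin{proof}
The fraction of rectangles with two opposite nonzero corners is at most $2(Kn)^2/(n(n-1))^2\le4K^2/n^2$.
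Let $\nu$ be the fraction that violate (\ref{eq:add}).
Each of these has a nonzero corner, so $\nu\le4K/n$.

Choose $g\in S_n$ at random, and independently split the rows at random into ordered pairs $(a_i,a_i')$, for $1\le i\le n/2$.
Let $X$ be the number of rectangles $(a_i,a_i';g(a_i),g(a_i'))$ that violate (\ref{eq:add}).
Then $\E X=n\nu/2\le2K$.
Any two of these rectangles are distributed as two independent rectangles conditioned to share no row or column.
That condition has probability $\bigl(\frac{(n-2)(n-3)}{n(n-1)}\bigr)^2\ge\frac14$.
Hence $\E X^2\le\E X+4(\E X)^2\le9K\,\E X$, and the Cauchy--Schwarz inequality gives $\Pr[X>0]\ge\E X/(9K)$.

Now exchange $g(a_i)$ and $g(a_i')$ with probability $1/2$, independently for each $i$.
The result is again a uniform permutation.
If rectangle $i$ violates (\ref{eq:add}), then exchange $i$ alters the value of $h$, whatever the other exchanges do.
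So $\delta\ge\frac12\Pr[X>0]\ge n\nu/(36K)$.
\end{proof}

\subsection{From rows to columns}

\begin{lemma}\label{lem:rigid}
There are absolute constants $c>0$ and $C\ge16$ such that, if $n$ is even and $C(\sqrt N+s+w)\le n\le N$,
then $\eps(\pi,A)\ge cn$ for every $\pi$ and every $A$ of size $n$.
\end{lemma}

\begin{proof}
Write $\eps=\eps(\pi,A)$ and suppose that $\eps<cn$.
We take $c$ small enough and $C$ large enough in terms of $K$.
Rows and columns are indexed by $A$, and we consider only the routes $Q$ for which $f_Q$ is not identically zero.

Choose $h_Q$ and its matrix $M_Q$ by Lemma \ref{lem:round}.
A route that starts at $a\in A$ ends at output $\pi(b)$ for some $b\in A$, and then $f_Q\le x_{ab}$.
For these routes we use the second part of that lemma.
For each time $0\le t\le T$ and each cell $p$, let $h_{t,p}$ and $M_{t,p}$ be the sums of $h_Q$ and $M_Q$
over the routes that occupy $p$ at time $t$.
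Every route occupies exactly one cell at each time, so
\[
M=\sum_pM_{t,p}=\sum_QM_Q
\]
does not depend on $t$.

The sum of $f_Q$ over the routes that occupy $p$ at time $t$ is 1, unless $p$ then holds a blank, in which case it is 0.
So each $M_{t,p}$ has at most $Kn$ nonzero entries.
Since there are $s$ blanks, we also have $\sum_p\Pr[h_{t,p}\ne1]\le s+K\eps$.
Call a rectangle \emph{good at time $t$} if it is plain for every $M_{t,p}$.
By Lemma \ref{lem:plain}, for each $t$ the fraction of rectangles that are not good is at most
\begin{equation}\label{eq:good}
\frac{36K(s+K\eps)}{n}+\frac{4K^2(N+s)}{n^2}\le\frac1{30}.
\end{equation}

We now measure how much of an entry of $M$ is carried by rows, and how much by columns.
For $b\ne b'$ and $a\ne a'$, let
\[
\row_t(a;b,b')=\sum_{p:\ M_{t,p}(a,b)=M_{t,p}(a,b')}M_{t,p}(a,b),
\]
\[
\col_t(b;a,a')=\sum_{p:\ M_{t,p}(a,b)=M_{t,p}(a',b)}M_{t,p}(a,b).
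\]
Each is symmetric in its last two arguments.
If $(a,a';b,b')$ is good at time $t$, then every nonzero $M_{t,p}(a,b)$ is counted in exactly one of the two sums. Thus
\begin{equation}\label{eq:split}
\row_t(a;b,b')+\col_t(b;a,a')=M(a,b),
\end{equation}
and similarly at the other three corners.
Let $q_t$ be the fraction of triples $(a;b,b')$ for which $\row_t\ne\row_0$. Clearly $q_0=0$.
We reach a contradiction by showing that $q_t$ ends above $2/3$, moves in steps of at most $1/3$, and never lies in $[1/3,2/3]$.

\emph{The last value.}
Call $(a,b)$ \emph{settled} if some route from $a$ to output $\pi(b)$ has $\E f_Q>1/(2n)$.
The functions $f_Q$ of these routes add up to $x_{ab}$, so at most one route qualifies.
If none does, then they all have $h_Q=0$, and together contribute $1/n$ to $\sum_Q\Pr[f_Q\ne h_Q]\le K\eps$.
So at most $K\eps n$ of the $n^2$ pairs are unsettled.

For $a\in A$, the matrix $M_{0,a}$ is the indicator of the settled pairs in row $a$.
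For $b\in A$, the matrix of output $\pi(b)$ at time $T$ vanishes outside column $b$, and so contributes nothing to $\row_T$.
For $z\in[N]\setminus A$, the routes that start at $z$ are exactly those that end at output $\pi(z)$,
so these two cells contribute equally to $\row_0$ and $\row_T$.
All other matrices at times $0$ and $T$ are zero.
Hence $\row_0(a;b,b')-\row_T(a;b,b')=1$ whenever $(a,b)$ and $(a,b')$ are both settled, and
$q_T\ge1-2K\eps/n>2/3$.

\emph{The steps.}
If $p\notin W_t$, then the same routes occupy $p$ at times $t-1$ and $t$.
So $\row_t(a;b,b')=\row_{t-1}(a;b,b')$ unless $(a,b)$ is a nonzero entry of one of at most $2w$ matrices.
Hence $|q_t-q_{t-1}|\le2wK/n\le1/3$.

\emph{The forbidden interval.}
Fix $t$, and let $\Delta$ denote the change from time $0$ to time $t$.
If $(a,a';b,b')$ is good at both times, then (\ref{eq:split}) at its four corners gives
\[
\Delta\row(a;b,b')=\Delta\row(a';b,b')=-\Delta\col(b;a,a')=-\Delta\col(b';a,a').
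\]
Choose two triples $(a_1;b_1,b_1')$ and $(a_2;b_2,b_2')$ independently at random, and consider
\[
(a_1,a_2;b_1,b_1'),\qquad(a_1,a_2;b_1,b_2),\qquad(a_1,a_2;b_2,b_2').
\]
If all three are rectangles that are good at both times, then
\[
\Delta\row(a_1;b_1,b_1')=-\Delta\col(b_1;a_1,a_2)=-\Delta\col(b_2;a_1,a_2)=\Delta\row(a_2;b_2,b_2').
\]
The probability that $a_1=a_2$ or $b_1=b_2$ is at most $2/n$.
Each of the three quadruples, given that it is a rectangle, is uniformly distributed.
By (\ref{eq:good}), the two triples therefore have different values of $\Delta\row$ with probability at most $2/n+6/30<4/9$.
This probability is at least $2q_t(1-q_t)$, and so $q_t\notin[1/3,2/3]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $y=N/(s+w)$.
The two exchanged elements are always rerouted, so $L\ge2$.
This proves the theorem when $y$ is bounded, and we may assume that $y$ is large.
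Since $1\le y\le N$,
\[
\frac{N}{\sqrt N+s+w}\ge\frac12\min\{\sqrt N,y\}\ge\frac{\sqrt y}{2}.
\]
So at least $\frac12\log_2y-\log_2(4C)$ powers of two $n$ satisfy the hypothesis of Lemma \ref{lem:rigid}.
Each of them has $\eps_n/n\ge c$, and Lemma \ref{lem:scales} gives
\[
L\ge\frac c4\left(\frac12\log_2y-\log_2(4C)\right). \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:rounds}
Every scheme with $s$ spare cells, using any number of rounds of swaps, has sensitivity $\Omega(\log(2+N/(s+1)))$.
For every randomised scheme there are $\pi$ and $\tau$ for which the expected number of rerouted elements obeys the same bound.
\end{corollary}

\begin{proof}
Replace each round by a fixed list of all pairs of cells, and let a pair swap its contents exactly when it is a swap of that round.
This is a scheme on a network of switch size 2.
The swaps of a round are disjoint, so the new route of an element determines, and is determined by, its old route.
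The sensitivity is therefore unchanged, and Theorem \ref{thm:lower} applies.
For a randomised scheme, apply this to every outcome of the random choices and average.
\end{proof}

Theorems \ref{thm:two} and \ref{thm:three} and Corollary \ref{cor:rounds} together prove (\ref{eq:main}).

\section{Final Remarks}

The bounds (\ref{eq:main}) also hold if we count the swaps inserted into or deleted from the rounds, instead of the rerouted elements.
Each such swap accounts for at most two of the cells counted by $\sum_i d(\sigma_i,\sigma_i')$,
which gives the lower bounds, and Theorem \ref{thm:three} bounds the changed swaps directly.

The lower bound depends on two features of the model.
First, the swaps may not depend on earlier permutations.
Otherwise we could pass from $\pi$ to $\pi\tau$ by performing $\tau$ in an initial round kept empty for the purpose,
which reroutes only two elements.
Second, a route records when an element moves as well as where, as it must in a network of fixed switches.

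Several questions remain.
Our lower bound applies in particular to the worst pair $(\pi,\tau)$,
but our upper bound holds only on average, or in expectation for each fixed pair.
Is there a deterministic scheme that reroutes $O(\log N)$ elements for every pair?
What is $L(N,2,s)$ for $0<s<N$?
Finally, Theorem \ref{thm:lower} is tight over all networks of $2\times2$ switches, but need not be tight for a particular one.
What is the least sensitivity of a scheme on the Bene\v{s} network?

\end{document}
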